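# Expected Utility in Bayesian Action-Graph Games with Correlated Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian action-graph games (BAGGs) are a compact representation of games of incomplete information. Jiang and Leyton-Brown, who introduced them, state that expected utility can be computed in polynomial time when types are independent and function nodes are contribution-independent. We remove the assumption on types, provided that each node's operator is *separative* (as sums, maxima and unions are) or has a bounded number of values. For these games, exact expected utility is polynomial-time equivalent to soft-evidence inference in the type distribution, whatever the action graph. With a fixed number $h$ of layers of arbitrary tabulated function nodes, the reduction takes time $L^{O(\log^h L)}$ on inputs of size $L$, which is optimal under the Exponential Time Hypothesis (ETH). For type networks of bounded treewidth we also handle capped sums in polynomial time. Some restriction on operators is necessary: under ETH the original statement fails in its literal generality, and we determine exactly which algebraically closed classes of operators admit polynomial time.

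## 1 Introduction

Bayesian games [12] model interactions in which each player holds private information, called her type. Types are often correlated: bidders observe signals about the same good, and firms face related costs. Writing such a game as a table takes space exponential in the number of players. Jiang and Leyton-Brown [17] therefore proposed Bayesian action-graph games (BAGGs), which describe the types by a Bayesian network and the utilities by an action graph.

A compact representation is useful only if one can compute with it. The basic task is to evaluate expected utility, which equilibrium algorithms such as simplicial subdivision [26] and the global Newton method [11] do repeatedly. Two conditions for polynomial time are given in [17]. Theorem 8 there requires bounded treewidth of a network that combines the types with the action graph; this fails as soon as many players share many actions. Theorem 9 allows any action graph whose function nodes are *contribution-independent*, meaning that they aggregate actions with a commutative and associative operator. However, it requires independent types.

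In this paper we show that, for a wide class of operators, correlation costs no more than inference in the type distribution itself. Suppose every operator is *separative* or has a bounded number of values. Then exact expected utility reduces in deterministic polynomial time to soft-evidence queries on the type distribution, and conversely (Theorem 11 and Proposition 12). We also go beyond contribution independence. With a fixed number $h$ of layers of arbitrary function nodes given by tables, the reduction takes time $L^{O(\log^h L)}$, where $L$ is the input size. It remains polynomial if each node has a bounded number of such neighbors. If the type network has bounded treewidth, we further handle contribution-independent BAGGs with capped sums in polynomial time, and with arbitrary tabulated operators in time $L^{O(\log L)}$ (Theorem 14).

Under the Exponential Time Hypothesis (ETH), both quasi-polynomial bounds are optimal up to a constant factor in the exponent, even with one type per player (Theorems 15 and 16). Thus Theorem 9 of [17] needs a restriction on operators if size is measured as in that paper, with one utility value per configuration that occurs. Counting nodes, which are the main concern of [17], are not affected. For classes of tabulated operators closed under products, submonoids and homomorphic images, we obtain a complete answer under ETH. Polynomial time is possible exactly when the operators are separative and inference is polynomial (Corollary 17).

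We now turn to earlier work. Action-graph games are due to Bhat and Leyton-Brown [3], and their expected utility algorithm is a dynamic program over partial configurations [16, 18]. Related work studies the complexity of their equilibria [6] and structure in cooperative Bayesian games [22]. We know of no later enlargement of the two classes in [17]. In probabilistic inference, Heckerman and Breese [13] introduced variables for partial aggregates, and Fink et al. [9] computed distributions of monoid aggregates in databases. The cost of these methods depends on the number of *partial* aggregates, which can be exponential in the size of a BAGG. Díez and Galán [8], Savicky and Vomlel [23] and Vomlel [27] wrote individual maximum, sum and threshold nodes, exactly or approximately, as sums of product functions. We use that idea for a whole utility table with unboundedly many inputs. Interpolation reduces a single count to soft evidence (see [5]), and sparse interpolation [2] would suffice if all nodes were counting nodes.

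Several of our tools are also known. Lemma 8 is a form of the partial identification argument of Wigderson and Yehudayoff [28], with a count like the cone-size bounds in [10]. Hewitt and Zuckerman [14] showed that the separative commutative semigroups are those whose elements are distinguished by semicharacters. Lemma 9 is an algorithmic counterpart for exponentially large monoids. Its proof uses an order known from ring theory [1] and extracts a lattice from an automaton, as is done for streaming algorithms in [21].

## 2 Preliminaries

### 2.1 Bayesian action-graph games

We follow [17], making the encoding explicit. Logarithms are to base 2.

**Definition 1.** *A BAGG has players $1,\dots,n$, type sets $\Theta_j$, a distribution $P$ on $\prod_j\Theta_j$, and a directed graph on action nodes and function nodes that is acyclic on the function nodes. Player $j$ of type $\theta_j$ chooses from a nonempty set $A_{j,\theta_j}$ of action nodes. The value of an action node is the number of players choosing it. The value of a function node is determined by the values of its neighbors, the nodes with an edge into it. A player who chooses $\alpha$ receives a utility $u^\alpha$ determined by the values of the neighbors of $\alpha$.*

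Let $A_j=\bigcup_{\theta_j}A_{j,\theta_j}$. A tuple of neighbor values is a *configuration*. The function $u^\alpha$ is stored as a table, with a row for each configuration produced by a profile in $\prod_jA_j$ in which $\alpha$ is chosen. Our algorithms allow additional rows of legal node values, and our lower bounds do not use any.

A mixed strategy $\sigma_j(\cdot\mid\theta_j)$ is a distribution on $A_{j,\theta_j}$. The *expected utility problem* is to compute
$$u_i(\sigma^{\theta_i\to\alpha}\mid\theta_i)=\sum_{\theta_{-i}}P(\theta_{-i}\mid\theta_i)\sum_{a\in X}U(a)\prod_{j\ne i}\sigma_j(a_j\mid\theta_j).\tag{1}$$
Here $P(\theta_i)>0$, $\alpha\in A_{i,\theta_i}$, $X=\{\alpha\}\times\prod_{j\neq i}A_j$, and $U(a)$ is the entry of $u^\alpha$ selected by $a$. We abbreviate (1) as $\mathbb E[U(a)\mid\theta_i]$. Averaging over $\alpha$ gives $u_i(\sigma\mid\theta_i)$.

All input numbers are rational, and $L$ is the bit length of the game together with $\sigma$.

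### 2.2 Type distributions

We allow any description of $P$ for which the probabilities $P(\theta)$ have a common denominator at most $2^L$, after polynomial padding if necessary. Bayesian networks have this property.

**Definition 2.** *An inference query consists of a player $i$, a type $\theta_i$ of positive probability, and rational functions $\lambda_j:\Theta_j\to[0,1]$. Its answer is $\mathbb E\big[\prod_{j\ne i}\lambda_j(\theta_j)\mid\theta_i\big]$.*

This is the conditional probability of soft evidence. If $P$ is a Bayesian network whose moral graph has bounded treewidth, variable elimination [7] answers queries in polynomial time.

Small treewidth is not necessary. In a determinantal process [20], types are binary, and the set $S$ of players of type 1 has probability proportional to the principal minor $\det\Gamma_S$ of a positive semidefinite matrix $\Gamma$. A query is then a ratio of two determinants of the form $\det(\operatorname{diag}\lambda(0)+\operatorname{diag}\lambda(1)\,\Gamma)$.

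## 3 Classes of Function Nodes

In this section we describe the function nodes to which our results apply. They come in two kinds.

An *operator node* $p$ has a finite commutative monoid $M_p$ and a weight $w_p(\beta)\in M_p$ for each action node $\beta$. Non-neighbors have the identity as their weight. The value of $p$ is $\prod_jw_p(a_j)$. These are the contribution-independent nodes of [17],¹ and a BAGG with no other function nodes is *contribution-independent*. Elements of $M_p$ have unique encodings as strings of a common length, and the operator is given by a Boolean circuit, so $M_p$ may be exponentially large. The node is *tabulated* if its multiplication table is given. We regard an action node as an operator node for addition modulo $n+1$.

A *table node* computes an arbitrary function of its neighbors, stored with a row for each configuration that occurs. The *depth* of a BAGG is the largest number of nodes on a directed path of table nodes. Its *table in-degree* $\Delta$ is the largest number of table nodes among the neighbors of one node.

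**Definition 3.** *Fix a constant $q$. An operator node with monoid $M$ is*

- separative *if $y^2=yz=z^2$ implies $y=z$ for all $y,z\in M$;*
- small *if it is tabulated and $|M|\le q$;*
- *a* capped sum *if $M=\{0,\dots,t\}$ with operator $\min(t,y+z)$, where $t$ and the weights are written in binary.*

Every cancellative operator is separative. This covers counts, parities and integer sums with binary weights (taken modulo a large enough number). Every idempotent operator is separative, including maximum, minimum, union and gcd. So is the operator that records the highest bid together with the number of players who placed it, modulo $n+1$. Direct products of separative monoids are separative. A capped sum with $t\ge2$ is not, as $y=t-1$, $z=t$ shows.

**Example 4** (Coffee shops with related costs). *In the Coffee Shop game of [17], $n$ entrants choose locations, and their types are their costs. Let the costs now depend on a common hidden rent level. Let an entrant's utility also depend on the highest quality offered in each adjacent block, and on each such block's total seating up to its demand. These are maxima and capped sums.*

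The types in this example are dependent, although their network is a star. If all players share $m$ action nodes, the transformed network of [17] has a $K_{n,m}$ minor, obtained by contracting the chain of partial counts of each action. Its treewidth is therefore at least $\min(n,m)$. Neither theorem of [17] applies, whereas Theorem 14 below gives polynomial time.

Correlation is not the only difficulty. Take $d$ Boolean maximum nodes, let player $j\le d$ decide whether to switch on node $j$, and let a last player always switch on all of them. Only one configuration occurs, but the first $d$ players produce $2^d$ partial configurations. An algorithm that is polynomial in the table size cannot list these.

## 4 Computing Expected Utility

Our plan is to approximate $U$ by a short sum of product functions, take the expectation of each term by inference queries, and round to the exact answer. Throughout, all lists and rational data have size polynomial in $L$.

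### 4.1 Sums of product functions

A *product function* on a box $\prod_jX_j$ has the form $g(a)=\prod_jg_j(a_j)$ with $g_j:X_j\to\mathbb C$. It is *rational* if the entries $g_j(a_j)$ have rational real and imaginary parts.

**Lemma 5.** *For a rational product function $g$ on $X$, the number $\mathbb E[g(a)\mid\theta_i]$ can be computed exactly in polynomial time using inference queries.*

*Proof.* Write $\sum_{a_j}\sigma_j(a_j\mid\theta_j)g_j(a_j)=y_j(\theta_j)+\sqrt{-1}\,z_j(\theta_j)$, and put
$$\Phi(s,t)=\mathbb E\Big[\prod_{j\ne i}\big(y_j(\theta_j)+s\,z_j(\theta_j)+t\big)\Bigm|\theta_i\Big].$$
Actions are independent given the types, so the required number is $g_i(\alpha)\Phi(\sqrt{-1},0)$. The polynomial $\Phi$ has degree less than $n$ in each variable. Choose an integer $T$ for which all factors are positive on the integer grid $0\le s<n$, $T\le t<T+n$. After scaling the factors into $[0,1]$, each grid value is one query. Interpolation gives $\Phi$. ∎

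**Definition 6.** *A function $f$ on a box is $R$-decomposable if, given $b$, we can compute in time polynomial in $L$, $R$ and $b$ at most $R$ rational product functions whose sum is everywhere within $2^{-b}$ of $f$.*

Suppose $f_1,\dots,f_m$ are decomposable with $R_1,\dots,R_m$ terms, where $m\le L^{O(1)}$. Then their sum is $\sum_lR_l$-decomposable and their product is $\prod_lR_l$-decomposable. For the product, the approximations at $b=0$ give a bound $|f_l|\le2^H$ with $H$ polynomial. Multiplying out approximations of accuracy $2^{-b'}$ gives error at most $m(2^H+1)^{m-1}2^{-b'}$, so a polynomial $b'$ suffices. A scalar that can be approximated in polynomial time is a 1-decomposable function. We nest these rules only to constant depth.

**Lemma 7.** *Let $C=(c^1,\dots,c^K)$ be a list. Let $\gamma_1,\dots,\gamma_K:C\to\mathbb C$ satisfy $\gamma_k(c^k)=1$ and $\gamma_k(c^l)=0$ for $l>k$. Then every $u:C\to\mathbb Q$ equals $\sum_k\beta_k\gamma_k$ for some scalars $\beta_k$. If the values $\gamma_k(c^l)$ can be computed, or approximated, in polynomial time, then so can the $\beta_k$.*

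*Proof.* The linear system is triangular with unit diagonal. By Cramer's rule each $\beta_k$ is a $K\times K$ determinant in the data. The entries have magnitude at most $2^{\mathrm{poly}(L)}$, so changing them by $2^{-b}$ changes this determinant by at most $2^{\mathrm{poly}(L)-b}$. ∎

The next lemma says that a table with few rows is a sum of terms that each examine few columns. We write $[\cdot]$ for an indicator.

**Lemma 8.** *Let $\phi=(\phi_1,\dots,\phi_d)$ map a box into a given list $C$ of $K$ distinct tuples, and let $u:C\to\mathbb Q$.*

*(a) In polynomial time we can order $C$ as $c^1,\dots,c^K$ and find rationals $\beta_k$ and sets $I_k$ with $|I_k|\le\log K$ such that*
$$u(\phi(a))=\sum_{k=1}^K\beta_k\prod_{p\in I_k}[\phi_p(a)=c^k_p].$$

*(b) Suppose each $\phi_p$ is a product function, and all entries of the $\phi_p$ and of $C$ are roots of unity, given by rational multiples of $2\pi$. Then $u\circ\phi$ is $K^2$-decomposable.*

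*Proof.* To choose $c^k$, start with $S=C\setminus\{c^1,\dots,c^{k-1}\}$. While $|S|>1$, pick a coordinate $p$ that is not constant on $S$, let $V_p$ be its set of values on $S$, and keep only the tuples with a least frequent value. Let $c^k$ be the surviving tuple and $I_k$ the set of coordinates picked.

Each step divides $|S|$ by at least $|V_p|\ge2$. Hence $\prod_{p\in I_k}|V_p|\le K$ and $|I_k|\le\log K$. Every later tuple $c^l$ was discarded at some step, so $c^l_p\in V_p\setminus\{c^k_p\}$ for some $p\in I_k$.

For (a), apply Lemma 7 with $\gamma_k(c)=\prod_{p\in I_k}[c_p=c^k_p]$. For (b), apply it with
$$\gamma_k(c)=\prod_{p\in I_k}\ \prod_{v\in V_p\setminus\{c_p^k\}}\frac{c_p-v}{c^k_p-v}.$$
This polynomial has at most $\prod_p|V_p|\le K$ monomials, and a monomial in the $\phi_p$ is a product function. Distinct roots of unity in the data are at distance at least $2^{-\mathrm{poly}(L)}$. All values and coefficients of $\gamma_k$ can therefore be approximated in polynomial time. ∎

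### 4.2 Separative and small operators

We now treat separative operators. The key step is to multiply all partial products by a *complete* product. This leaves few distinct values, and separativity ensures that enough information survives.

**Lemma 9.** *Let $M$ be separative and let $x(a)=\prod_jw(a_j)\in M$. Given a list $C$ of $K$ elements of $M$ containing $x(X)$, and $u:C\to\mathbb Q$, the function $u\circ x$ is $K^3$-decomposable.*

*Proof.* We first establish a cancellation rule. If $c^2y=c^2z$, then multiplying by $y$ and by $z$ gives $(cy)^2=(cy)(cz)=(cz)^2$, so $cy=cz$. By iteration, $c^ry=c^rz$ implies $cy=cz$ for every $r\geq 1$. Consequently,
$$\text{if $s$ divides a power of $c$ and }cys=czs,\text{ then }cy=cz.\tag{2}$$

*Step 1: an order.* Write $c\sqsubseteq c'$ if $cc'=c^2$. This relation is reflexive, and it is antisymmetric by separativity. If $c\sqsubseteq c'\sqsubseteq c''$, then
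$$c^2c''=cc'c''=c(c')^2=c^2c'=c^3,$$
so $cc''=c^2$ by (2). Thus $\sqsubseteq$ is a partial order.

*Step 2: a small layered graph.* For $c\in C$ put $Z_0=\{c\}$ and $Z_j=\{z\,w(a_j):z\in Z_{j-1},\,a_j\in X_j\}$. Join $z\in Z_{j-1}$ to $z\,w(a_j)\in Z_j$ by an edge labeled $a_j$. If $c=x(a^0)$ for some $a^0\in X$, then
$$c\prod_{l\le j}w(a_l)=\Big(\prod_{l\le j}w(a^0_l)\Big)\,x(a_1,\dots,a_j,a^0_{j+1},\dots,a^0_n),$$
and so $|Z_j|\le K$ for all $j$.

We build the layers for each $c$, and delete $c$ from $C$ as soon as a layer has more than $K$ elements. This does not require knowing $a^0$, and the remaining list still contains $x(X)$. List it along a linear extension of $\sqsubseteq$, largest elements first. By Lemma 7, $u\circ x$ is a computable linear combination of the at most $K$ functions
$$g_c(a)=[c\sqsubseteq x(a)]=[c\,x(a)=c^2].$$
It remains to show that each $g_c$ is $K^2$-decomposable.

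*Step 3: a box on which we can cancel.* If $c^2\notin Z_n$, then $g_c=0$. Otherwise let $B_j$ be the set of labels used in layer $j$ by paths from $c\in Z_0$ to $c^2\in Z_n$. These sets are found by graph search. The function $g_c$ vanishes outside $B=\prod_jB_j$, and $w(a_j)$ divides $c^2$ for every $a_j\in B_j$. Keep only the edges with labels in the $B_j$, and only the vertices reachable from $Z_0$ along them.

Let $\Omega=\{(j,a_j):a_j\in B_j\}$. For $\xi\in\mathbb N^\Omega$, let $w^\xi$ be the product of the weights with multiplicities $\xi$. The set
$$\Lambda'=\{\zeta-\zeta':\ \zeta,\zeta'\in\mathbb N^\Omega,\ cw^\zeta=cw^{\zeta'}\}$$
is a subgroup of $\mathbb Z^\Omega$. We claim that $\xi-\xi'\in\Lambda'$ implies $cw^\xi=cw^{\xi'}$. Indeed, if $\xi+\zeta'=\xi'+\zeta$ with $cw^\zeta=cw^{\zeta'}$, then
$$cw^\xi w^{\zeta'}=cw^{\xi'}w^\zeta=cw^{\xi'}w^{\zeta'}.$$
Since $w^{\zeta'}$ divides a power of $c$, (2) proves the claim.

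*Step 4: characters.* For each remaining vertex $z\in Z_j$, choose a path to it from $Z_0$, with incidence vector $\rho_j(z)\in\{0,1\}^\Omega$. Let $\Lambda$ be the lattice generated by the vectors
$$\rho_{j-1}(z)+e_{(j,a_j)}-\rho_j(z\,w(a_j)),$$
one for each remaining edge, where $e_{(j,a_j)}$ is a unit vector. There are polynomially many generators, and $\Lambda\subseteq\Lambda'$. Summing along a path shows that the incidence vector $\mathbf 1_a$ of any $a\in B$ is congruent to $\rho_n(c\,x(a))$ modulo $\Lambda$. By Step 3, $\rho_n(z)-\rho_n(z')\notin\Lambda$ for distinct final vertices $z,z'$.

Given generators of an integer lattice $\Lambda$ and an integer vector $v\notin\Lambda$, one can find in polynomial time a rational vector $\eta$ with $\eta\cdot\Lambda\subseteq\mathbb Z$ and $\eta\cdot v\notin\mathbb Z$ [19; 24, Chapters 4–5]. Do this for $v=\rho_n(z)-\rho_n(z')$ for every pair $z\neq z'$, and put
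$$\phi_\eta(a)=\exp\big(2\pi\sqrt{-1}\;\eta\cdot\mathbf 1_a\big).$$
Each $\phi_\eta$ is a product function on $B$. The tuple $\phi(a)$ determines, and is determined by, the final vertex $c\,x(a)$. Its at most $K$ values can be listed from the vectors $\rho_n(z)$. Lemma 8(b) now shows that $g_c$ is $K^2$-decomposable on $B$. Extending the factors by zero outside the $B_j$ gives a decomposition on $X$. ∎

For small operators we need a number of terms that does not depend on $n$, because we will multiply $\log L$ decompositions together.

**Lemma 10.** *There is a constant $r_q$ such that the indicator that a small node takes a given value is $r_q$-decomposable.*

*Proof.* Let $Q=q!$, and let $n_s(a)$ be the number of players whose action has weight $s$. The node's value is $\prod_ss^{n_s}$. Since $|M|\le q$, we have $s^{k+Q}=s^k$ for $k\ge Q$. Thus $s^{n_s}$ is determined by which of the following $2Q$ classes contains $n_s$: the sets $\{r\}$ and $\{r+Q,r+2Q,\dots\}$ for $0\le r<Q$.

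With $\omega$ a primitive $Q$th root of unity,
$$[n_s\equiv r \bmod Q]=\frac1Q\sum_{l=0}^{Q-1}\omega^{l(n_s-r)},$$
a sum of $Q$ product functions. For $0<\varepsilon<1$, multiplying it by the product function $\varepsilon^{n_s-r}$ gives a function within $\varepsilon$ of $[n_s=r]$. Hence $[n_s=r]$ is $Q$-decomposable, and by subtraction every class indicator is $2Q$-decomposable. The required indicator is a sum of at most $(2Q)^q$ products of at most $q$ class indicators, so $r_q=(2Q)^{2q}$ suffices. ∎

### 4.3 Arbitrary type distributions

We can now prove the main result. Put $\kappa=\max\{1,\min(\Delta,\log L)\}$.

**Theorem 11.** *Fix $q$ and $h\ge0$. Consider BAGGs of depth at most $h$ whose operator nodes are separative or small. For every type distribution, expected utility can be computed exactly and deterministically in time $L^{O(\kappa^h)}$, given an oracle for inference queries. In particular, the time is polynomial if the BAGG is contribution-independent or has bounded table in-degree, and it is always $L^{O(\log^hL)}$.*

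*Proof.* Consider the table $u^\alpha$ and the tables of the table nodes. Give a table level 0 if none of its inputs is a table node, and otherwise one more than the largest level among those inputs. Then $u^\alpha$ has level at most $h$. Put
$$R_{-1}=1,\qquad R_\ell=L^{4+\log r_q}\,R_{\ell-1}^{\kappa}.$$
We show by induction that any assignment of rationals to the rows of a table of level $\ell$ defines an $R_\ell$-decomposable function on $X$.

Merge all separative inputs of the table, including action nodes, into one coordinate. It takes values in their product monoid, which is separative, and the table supplies a list of at most $L$ elements containing all its values. Apply Lemma 8(a). We get at most $L$ terms, each a scalar times a product of at most $\log L$ indicators on distinct coordinates. In each term:

- At most one indicator concerns the merged coordinate. It is $L^3$-decomposable by Lemma 9.
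- The indicators of small nodes have a product that is decomposable with $r_q^{\log L}=L^{\log r_q}$ terms, by Lemma 10.
- At most $\kappa$ indicators concern table nodes. Each is a function of the rows of a table of lower level, and so is $R_{\ell-1}$-decomposable.

This completes the induction. Thus $U$ is $R_h$-decomposable, with $R_h=L^{O(\kappa^h)}$.

Apply Lemma 5 to each term of a decomposition of $U$ with $b=4L+2$, and take the real part of the sum. The result is within $2^{-b}$ of (1). The probabilities $P(\theta_{-i}\mid\theta_i)$ have a common denominator at most $2^L$, and the product of all denominators in $\sigma$ and $u^\alpha$ is at most $2^L$. So (1) is a rational with denominator at most $2^{2L}$. Distinct such rationals differ by at least $2^{-4L}$, and continued fractions recover the correct one in polynomial time [24, Chapter 6]. ∎

The oracle cannot be weakened, because expected utility already answers inference queries.

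**Proposition 12.** *The answer to any inference query on $P$ is an expected utility in a polynomial-time constructible BAGG with type distribution $P$, two action nodes and no function nodes.*

*Proof.* Give every type the actions $\alpha$ and $\beta$. Let $\alpha$ be its own only neighbor, with utility 1 if its count is $n$ and 0 otherwise. Let $\beta$ have utility 0. With $\sigma_j(\alpha\mid\theta_j)=\lambda_j(\theta_j)$, expression (1) is the answer to the query. ∎

### 4.4 Type networks of bounded treewidth

When $P$ is a Bayesian network of bounded treewidth, we can admit further operators. Compute a tree decomposition of its moral graph of bounded width [4]. By duplicating bags, make it a rooted tree in which each internal vertex has two children and each player $j$ has her own leaf, whose bag contains $\theta_j$. For a vertex $\tau$, let $J_\tau$ be the set of players whose leaves lie in its subtree.

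Consider any number of capped sums, with caps $t_p$ and weights $w_p$. Let $x(a)$ be the tuple of their values, and let $C\supseteq x(X)$ be a list of $K$ tuples. For $c\in C$ put $I(c)=\{p:c_p<t_p\}$. For $I\subseteq I(c)$, define
$$F(I)=\Big\{a\in X:\sum_jw_p(a_j)=c_p\text{ for all }p\in I\Big\},$$
$$S_\tau(I)=\Big\{\Big(\sum_{j\in J_\tau}w_p(a_j)\Big)_{p\in I}:a\in F(I)\Big\}.$$
There may be exponentially many partial sums, but few of them can be completed to $c$.

**Lemma 13.** *For every $c\in C$, the sets $S_\tau(I(c))$ have size at most $K^2$ and can be computed in polynomial time.*

*Proof.* We prove the size bound for every $I\subseteq I(c)$. If $F(I)$ is empty, so are the sets. Otherwise fix $a^0\in F(I)$. For $a\in F(I)$ and $p\in I$, let $\delta_p=\sum_{j\in J_\tau}(w_p(a_j)-w_p(a_j^0))$.

The profile that follows $a$ on $J_\tau$ and $a^0$ elsewhere has uncapped sums $c_p+\delta_p$. The opposite hybrid has uncapped sums $c_p-\delta_p$. For each $p$, one of these is at most $c_p<t_p$, and so is unchanged by the cap. The values of $x$ at the two hybrids therefore determine $\delta$. Hence $|S_\tau(I)|\le K^2$.

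To compute the sets, start from $I=\emptyset$ and add one coordinate $p$ at a time, stopping if they become empty. For $s\in S_\tau(I)$, let $\iota_\tau(s)$ be the least $p$-sum of an action choice for $J_\tau$ whose $I$-sum is $s$. Let $\mu_\tau(s)$ be the least $p$-sum of a choice for the other players whose $I$-sum is $c_I-s$. Any two such choices combine to a member of $F(I)$, so their partial sums lie in the known sets. Thus $\iota$ is computed from the leaves upward. Then $\mu$, which is zero at the root, is computed downward: if $\tau$ has children $\tau',\tau''$, then
$$\mu_{\tau'}(s')=\min\{\mu_\tau(s'+s'')+\iota_{\tau''}(s''):\ s''\in S_{\tau''}(I),\ s'+s''\in S_\tau(I)\}.$$

Let $T_\tau$ consist of the pairs $(s,y)$ that arise as the $I$-sum and $p$-sum of a choice for $J_\tau$ and satisfy
$$s\in S_\tau(I),\qquad y+\mu_\tau(s)\le c_p.\tag{3}$$
The number $y+\mu_\tau(s)$ is the $p$-sum of a full profile and lies below the cap, so it appears in $C$. Hence $|T_\tau|\le K^3$.

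Equivalently, $T_\tau$ is the set of partial sums at $\tau$ of the profiles in $F(I)$ whose $p$-sum is at most $c_p$. So at an internal vertex each element of $T_\tau$ is a sum of elements of $T_{\tau'}$ and $T_{\tau''}$. We can therefore compute these sets upward, by forming all sums and testing (3).

Finally, keep at the root only $(c_I,c_p)$, if it is present. At a child, keep an element if it adds to some element of its sibling's set $T$ to give a kept element of the parent. The kept elements at $\tau$ are exactly $S_\tau(I\cup\{p\})$. ∎

Call an operator node *exceptional* if it belongs to none of the three classes of Definition 3. Let $W$ be the largest value of $\prod_{p\in I}|M_p|$ over sets $I$ of at most $\log L$ exceptional neighbors of one action node.

**Theorem 14.** *Consider contribution-independent BAGGs whose type networks have bounded treewidth and whose exceptional nodes are tabulated. Expected utility can be computed exactly in time polynomial in $L$ and $W$. The time is therefore always $L^{O(\log L)}$. It is polynomial if each action node has a bounded number of exceptional neighbors, or if its utility table lists all combinations of their values.*

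*Proof.* Merge the separative neighbors of $\alpha$ into one coordinate, and its remaining capped-sum neighbors into another coordinate $x$. By Lemmas 8(a), 9 and 10, $U$ is a sum of at most $L$ terms. Each is an $L^{O(1)}$-decomposable function, times at most one indicator $[x(a)=c']$, times indicators for at most $\log L$ exceptional nodes.

The relation "$c'$ agrees with $c$ on $I(c)$" implies $I(c)\subseteq I(c')$, and so is a partial order on $C$. By Lemma 7, each $[x(a)=c']$ is a computable linear combination of the functions $[a\in F(I(c))]$ for $c\in C$. Approximating and rounding as in Theorem 11, it suffices to compute
$$\mathbb E\big[\,g(a)\,[a\in F(I(c))]\,[y(a)=v]\bigm|\theta_i\big].\tag{4}$$
Here $g$ is a rational product function, and $y(a)$ is a product of weights in a monoid with at most $W$ elements. Either indicator may be absent.

Add the action variable $a_j$ to the bag of player $j$'s leaf, with factor $\sigma_j(a_j\mid\theta_j)g_j(a_j)$, where player $i$ always plays $\alpha$. For each $\tau$, add a variable $Y_\tau$ to the bags of $\tau$ and of its parent. It records the partial sum over $J_\tau$, restricted to $S_\tau(I(c))$, together with the partial product of $y$. By Lemma 13 its domain is computable and has size at most $L^2W$.

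Zero-one factors enforce the correct value of $Y_\tau$ at each leaf, the combination rule at each internal vertex, and the target value at the root. Each bag gains at most three variables. Variable elimination, with $\theta_i$ fixed and followed by division by $P(\theta_i)$, therefore computes (4) in time polynomial in $L$ and $W$. The last claims follow from $|M_p|\le L$ for tabulated nodes and the definition of $W$. ∎

Expected utilities of a BAGG are those of its agent form [17]. Theorems 11 and 14 therefore supply the payoff evaluations needed by the equilibrium algorithms of [11, 26]. They do not bound the number of iterations of those algorithms.

## 5 Lower Bounds

In this section we show that the superpolynomial running times above are unavoidable. All games constructed have one type per player, so types are independent and inference is trivial. Each has an *observer* with a single action $\alpha$, whose expected utility we ask for. All other actions have no neighbors and utility zero.

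We use ETH in the following form, given by the sparsification lemma [15]: for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

**Theorem 15.** *Assume ETH, and consider BAGGs whose function nodes are table nodes. For every fixed $h\ge1$, expected utility at depth $h$ cannot be computed in time $L^{o(\log^hL)}$. Moreover, there is an $\epsilon>0$ such that, for all fixed $h$ and $\Delta$ with $\Delta^h\ge1/\epsilon$, it cannot be computed in time $O(L^{\epsilon\Delta^h})$ at depth $h$ and table in-degree $\Delta$.*

*Proof.* Given a formula with $m\le t\Delta^h$ clauses, divide them into at most $\Delta^h$ groups of at most $t$ clauses. For each variable, create a player who chooses uniformly between two private actions, true and false. For each group, create a *switch player* with three private actions: on, off and neutral. She plays neutral with probability one.

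For each group $G$, create a table node $p_G$. Its neighbors are the actions of its switch player and of its at most $3t$ variable players. Its value is 1 if the switch is on, 0 if it is off, and otherwise the truth value of the conjunction of the clauses in $G$. The table has at most $3\cdot2^{3t}$ rows.

Combine the $p_G$ by a tree of conjunctions of in-degree at most $\Delta$, using $h-1$ further layers of table nodes and $u^\alpha$ as the root. The switches ensure that every row of every table occurs. The observer's expected utility is positive exactly when the formula is satisfiable.

For the first claim take $\Delta=t=\lceil m^{1/(h+1)}\rceil$. The game has size $2^{O(t)}$ and is built in time $2^{O(t)}$. Time $L^{o(\log^hL)}$ would then be $2^{o(t^{h+1})}=2^{o(m)}$.

For the second claim take $t=\lceil m/\Delta^h\rceil$. Size and construction time are $O(2^{\gamma t})$ for an absolute constant $\gamma$. With $\epsilon=\delta/\gamma$, the total time would be $O(2^{\delta m})$. ∎

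Contribution independence alone does not remove this hardness.

**Theorem 16.** *Consider contribution-independent BAGGs with one type per player.*

*(a) With operators given by circuits, expected utility is #P-hard, even with one function node and a utility table of two rows.*

*(b) With tabulated operators, it cannot be computed in time $L^{o(\log L)}$ unless ETH fails.*

*Proof.* (a) Take an $m\times m$ zero-one matrix with $m\ge2$ and no zero row. Create $m$ players who share the actions $1,\dots,m$. Player $j$ mixes uniformly over the positions of the ones in row $j$.

Let $M$ consist of the subsets of $\{1,\dots,m\}$ and an absorbing element $\bot$. The product of two sets is their union if they are disjoint, and $\bot$ otherwise. This operator is commutative and associative. Give action $k$ the weight $\{k\}$. The node's value is the full set if all chosen actions differ, and $\bot$ otherwise. Let the observer receive 1 and 0 respectively. Her expected utility is the permanent divided by the product of the row sums, and computing the permanent of a zero-one matrix is #P-hard [25].

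(b) Use the first construction of Theorem 15 with $h=1$. We turn each $p_G$ into an operator node. Let $\widehat M_G$ consist of an absorbing element $\bot$ and all partial action profiles of the players on whom $p_G$ depends. The product of two partial profiles is their union if they involve disjoint sets of players, and $\bot$ otherwise.

A complete profile times any element other than the empty profile is $\bot$. Identifying the complete profiles on which $p_G$ has the same value is therefore compatible with multiplication. Let $M_G$ be the quotient monoid, and let the weight of an action be the corresponding one-player profile. The resulting operator node takes exactly two values, which encode $p_G$.

Since $|M_G|\le4\cdot3^{3t}+1$, the multiplication tables have size $2^{O(t)}$, where $t=\lceil\sqrt m\rceil$. Time $L^{o(\log L)}$ would thus be $2^{o(m)}$. ∎

Part (b) remains true if each node's table of configurations is counted in $L$ as well, since that table also has size $2^{O(t)}$. We conclude by combining the upper and lower bounds.

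**Corollary 17.** *Assume ETH. Let $\mathcal V$ be a class of finite commutative monoids closed under finite direct products, submonoids and homomorphic images. Let $\mathcal P$ be a family of type distributions containing those with one type per player. For contribution-independent BAGGs with tabulated operators from $\mathcal V$ and distributions from $\mathcal P$, expected utility is computable in polynomial time if and only if every monoid in $\mathcal V$ is separative and inference queries on $\mathcal P$ can be answered in polynomial time.*²

*Proof.* Sufficiency is Theorem 11 with $h=0$. The condition on $\mathcal P$ is necessary by Proposition 12.

Suppose $M\in\mathcal V$ is not separative. Then some $s\in M$ has $s^{r+1}\ne s$ for all $r\ge1$. Otherwise a common $r$ would satisfy $s^{r+1}=s$ for every $s\in M$. As $y^2=yz=z^2$ implies $y^k=z^k$ for all $k\ge2$, it would also imply $y=y^{r+1}=z^{r+1}=z$, making $M$ separative.

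For this $s$, the elements $s^0$ and $s^1$ differ from each other and from all higher powers. So $s^k\mapsto\min(k,2)$ is a homomorphism from a submonoid of $M$ onto the capped sum $T=\{0,1,2\}$, and $T\in\mathcal V$.

The monoid $\widehat M_G$ is generated by its one-player profiles $e$, each satisfying $e^2=e^3$. It is therefore a homomorphic image of a finite power of $T$, and so is $M_G$. Hence all operators used in Theorem 16(b) lie in $\mathcal V$, and polynomial time is impossible. ∎

## Footnotes

¹ In [17] the weights are integers; any finite monoid can be written that way by numbering its elements. We take the value of an empty aggregate to be an identity element. Empty aggregates never occur in our lower bounds.

² This is consistent with Theorems 11 and 14. Small operators are not closed under products, and products of capped sums are not closed under homomorphic images. "Algebraically closed" in the abstract refers to the three closure properties in this corollary.
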